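\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\En}{\mathcal{E}}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\vol}{vol}
\begin{document}

\title{On the Smallest Spectral Gap of Networks\\ with Prescribed Degree Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how small the spectral gap $\lambda_1$ of the normalized Laplacian can be among the connected simple graphs with a given degree sequence. We bound $\lambda_1$ from below, for every such graph, by means of a Sturm--Liouville problem read off from the degrees. Suppose that the degree sequences contain an odd entry and converge, together with their means, to a distribution $P$ of finite mean. Then the bound is asymptotically attained, and the smallest gap on $n$ vertices is $(1+o(1))/(T(P)n^2)$ with an explicitly defined constant $T(P)$. For the full degree sequences for which Atay, B\i y\i ko\u{g}lu and Jost constructed realizations with $\lambda_1=O(1/|E|)$, we show that the smallest gap has order $1/(|E|R)$, where $R\ge\ln n$ is an explicit function of the degrees. The lower bound rests on a sharp inequality between effective resistance and vertex degrees.
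\end{abstract}

\section{Introduction}

Large networks are often classified by the fraction $P(d)$ of their vertices that have degree $d$. Poisson, exponential and power laws are standard examples, as are the nearly constant degrees of small-world models \cite{Newman}. The synchronization of diffusively coupled systems, however, depends on the spectral gap $\lambda_1$ of the Laplacian, and a small gap obstructs the synchronization of chaotic units \cite{JJ}. This raises the question of how small the gap can be once the degrees are fixed.

Atay, B\i y\i ko\u{g}lu and Jost \cite{ABJ} showed that it can tend to zero. They considered full sequences with $n$ entries, largest entry $\Delta\le n/4$ and sum at least $2n+\Delta$, in which each of $1,\dots,\Delta$ occurs at least twice. For these they obtained a connected realization with $\lambda_1\le4/(|E|-\Delta/2)$, and they gave related bounds for regular and small-world sequences. Wu \cite{Wu} improved the construction under certain conditions. Donetti, Hurtado and Mu\~noz \cite{DHM} observed numerically that the worst scale-free synchronizers are long strings with two heads. Among trees with given degrees, B\i y\i ko\u{g}lu and Leydold \cite{BL} showed that the algebraic connectivity is minimized by a caterpillar.

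Sharp constants are known under other constraints. Among all connected graphs on $n$ vertices the smallest gap is $(54+o(1))/n^3$ \cite{ACTT}. In their recent solutions of the Aldous--Fill and Guiduli--Mohar conjectures, Zhu \cite{Zhu} and Abdi and Ghorbani \cite{AG1,AG2} treated $d$-regular graphs for every fixed $d\ge3$. There the smallest gap is asymptotic to $(d-1)\pi^2/(dn^2)$ for odd $d$, and to $2(d-2)\pi^2/(dn^2)$ for even $d$. They also found the asymptotically smallest algebraic connectivity for fixed minimum degree. These results involve a single degree, and do not determine the smallest gap for a distribution spread over several degrees.

Here we treat general distributions, including those with leaves and unbounded degrees. To a degree sequence we attach a number $T$, defined by a one-dimensional eigenvalue problem, and prove that every connected realization satisfies
\[
1/\lambda_1\le T+|E|/2
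\]
(Theorem~\ref{thm:lower}). If some degree is odd, we construct a realization with $1/\lambda_1\ge(1-O(\varepsilon))T$, where $\varepsilon$ is an explicit parameter of the sequence (Theorem~\ref{thm:sharp}). This parameter tends to zero when the sequences converge, together with their means, to a distribution $P$ of finite mean. The smallest gap is then asymptotic to $1/(T(P)n^2)$ (Theorem~\ref{thm:dist}). The result covers Poisson and exponential laws and power laws of exponent greater than $2$, taken on the positive integers and with mean at least $2$, as connectivity requires. Thus a bound of order $1/n$ is replaced by the true order $1/n^2$ with its exact constant. Finally, on the whole class of full sequences described above, we determine the smallest gap up to an absolute factor (Theorem~\ref{thm:full}). It always lies below the bound of \cite{ABJ} by a factor of order at least $\ln n$.

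\section{Degree sequences}

All graphs are finite and simple. Throughout, $\dd=(d_1\ge\dots\ge d_n)$ is the degree sequence of a connected graph with $n\ge3$. We write $\Delta=d_1$, $\delta=d_n$ and $M=\sum d_i=2|E|$. The number of entries equal to $d$ is $n_d$, and $N=n-n_1$. The \emph{volume} $\vol U$ of a vertex set is the sum of its degrees. Constants implied by $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $x_+=\max(x,0)$.

For a list $c=(c_1\ge\dots\ge c_m)$ of positive integers and $1\le j\le m$, put
\[
e_j(c)=j(j-1)+\sum_{i>j}\min(c_i,j)-\sum_{i\le j}c_i .
\]
We call $c$ \emph{admissible} if $e_j(c)\ge0$ for all $j$. The inequality is automatic for $j>c_1$.

\begin{lemma}[\cite{EG,Hakimi}]\label{lem:EG}
A list of $m$ positive integers is the degree sequence of a connected graph if and only if it is admissible and its sum is even and at least $2(m-1)$.
\end{lemma}

We can also write
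\begin{equation}\label{eq:stab}
e_j(c)=j(j-1)+\sum_i\min(c_i,j)-\max_{|X|=j}\sum_{i\in X}\bigl(c_i+\min(c_i,j)\bigr).
\end{equation}
Hence, for $j<m$, inserting or deleting an entry $x$ lowers $e_j$ by at most $x$. Appending a new smallest entry raises $e_j$ by at least $1$.

The next lemma gives versions of criteria from \cite{ZZ} and \cite{BHJW}. A list is \emph{gap-free} if consecutive entries differ by at most $1$.

\begin{lemma}\label{lem:adm}
(a) If all entries of $c$ lie in $[D,D']$, where $D'\le2D$ are integers, and $m\ge2D'-D+1$, then $c$ is admissible.

(b) If $c$ is gap-free and $m>c_1$, then $e_j(c)\ge m-\frac32(c_1+1)$ for all $j$.
\end{lemma}

\begin{proof}
(a) For $j\le D$ we have $e_j\ge j(m-1-D')\ge0$. For $D<j\le D'$ we have $e_j\ge(m-j)D-j(D'+1-j)\ge0$, since $m-j\ge2(D'+1-j)$ and $j\le2D$.

(b) If $c_j<j$, then $e_j-e_{j-1}=2(j-1-c_j)\ge0$. So we may assume that $x=c_j\ge j$. Put $z=(x+j-1-c_1)_+$ and $y=x+j-1-m$. From $c_{j-i}\le\min(x+i,c_1)$ and $c_{j+i}\ge\max(x-i,1)$ we get
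\[
\sum_{i\le j}c_i\le jx+\binom j2-\binom{z+1}2,\qquad
\sum_{i>j}\min(c_i,j)\ge j(x-1)-\binom j2-y-\binom{y_+}2 .
\]
Thus $e_j\ge(z-y)+\binom z2-\binom{y_+}2-j$. Here $z-y\ge m-c_1\ge1$, which also gives $\binom z2-\binom{y_+}2\ge z-1$. Finally $j-z\le(c_1+1)/2$, because $2j\le x+j\le c_1+1+z$.
\end{proof}

Our construction places the largest degrees at the two ends of a chain. The following parameter measures how many vertices this takes.

\begin{description}
\item[Definition.] Let $p=p(\dd)$ be the least positive integer for which $(d_1,d_3,\dots,d_{2p-1})$ is admissible, with $p=n$ if there is none. Note that $p>\Delta$.
\end{description}

Let $J=d_1+\dots+d_\Delta$. This quantity is familiar from the study of random graphs with given degrees \cite{GO}.

\begin{lemma}\label{lem:p}
(a) If $J\le M/12$, then $p/N\le6J/M$.

(b) If every integer in $[\delta,\Delta]$ occurs at least twice in $\dd$, then $p\le6\Delta$.
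\end{lemma}

\begin{proof}
(a) The non-leaves have volume at least $M/2$, so $JN\ge M/2$. Hence $m=\lceil4JN/M\rceil\le6JN/M\le N/2$. The list $c=(d_1,d_3,\dots,d_{2m-1})$ has sum at least $\frac12\cdot\frac{2m}N\cdot\frac M2\ge2J$. Its entries after the first $\Delta$ therefore sum to at least $J$, and each is at most $J/\Delta$. For $j\le\Delta$ this gives
\[
\sum_{i>j}\min(c_i,j)\ge J\min(1,j\Delta/J)\ge\sum_{i\le j}c_i .
\]
(b) We may assume that $n\ge6\Delta$. The list $(d_1,d_3,\dots,d_{6\Delta-1})$ is gap-free, and Lemma~\ref{lem:adm}(b) shows that it is admissible.
\end{proof}

We now define the quantities that govern the gap. Go through the non-leaves in nondecreasing order of degree, and allot to each vertex of degree $d$ as many of the remaining leaves as possible, up to $d-2$. A vertex of degree $d$ together with its $\ell$ leaves is a \emph{unit} of degree $d$. Its volume is $d+\ell$, and its \emph{weight} is $(1+\ell)/(d-1)$. It is \emph{loaded} if $\ell=d-2$. The loaded units come first, then at most one partly loaded unit, and then units without leaves. The weights are nonincreasing and at most $1$. If some leaves are left over, then all units are loaded and the number of these \emph{spare} leaves is $2n-M$, which must equal $2$.

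\begin{description}
\item[Definition.] Put $x_2=n_2$ and, for $d\ge3$,
\[
x_d=\min\Bigl\{n_d,\ \frac1{d-2}\Bigl(n_1-\sum_{3\le i<d}(i-2)n_i\Bigr)_+\Bigr\}.
\]
The \emph{profile} $\varphi$ of $\dd$ is the step function on $[0,\infty)$ that, for $d=2,3,\dots$ in turn, equals
\[
\frac1{2d-2}\ \text{ on a length }(2d-2)x_d,\quad\text{and then}\quad
\frac1{d(d-1)}\ \text{ on a length }d(n_d-x_d),
\]
and vanishes afterwards. Let $\Phi(s)=\int_0^s\varphi$ and $R=\Phi(M)$, and let
\begin{equation}\label{eq:T}
T=T(\dd)=\max_{u(M)=0}\ \frac{\int_0^M\varphi u^2}{4\int_0^Mu'^2},
\end{equation}
where $u$ ranges over nonzero functions in $H^1(0,M)$. For a distribution $P$ of finite mean, define $T(P)$ in the same way, with $P(d)$ in place of $n_d$ and the mean in place of $M$.
\end{description}

The profile is nonincreasing, so $\Phi$ is concave. If an initial run of units has volume $y$, then its weight is $\Phi(y)$. In particular $R$ is the total weight, which equals $\sum_v1/(d_v-1)$ when there are no leaves. The number $1/T$ is the first eigenvalue of
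\[
-4u''=\lambda\varphi u,\qquad u'(0)=u(M)=0,
\]
and the maximizer in (\ref{eq:T}) can be taken nonnegative and nonincreasing. We have
\begin{equation}\label{eq:TMR}
MR/\pi^2\le T\le MR/4 .
\end{equation}
The upper bound follows from $u^2\le M\int u'^2$. For the lower bound, take $u(s)=\cos(\pi s/2M)$ and use Chebyshev's integral inequality.

For a vertex set $U$, let $R(U)$ be the maximum of $\sum_{v\in U,\,d_v\ge2}(1+\ell_v)/(d_v-1)$ over integers $0\le\ell_v\le d_v-2$ whose sum is at most the number of leaves in $U$.

\begin{lemma}\label{lem:knap}
For every vertex set $U$ we have $R(U)\le\Phi(\vol U)$.
\end{lemma}

\begin{proof}
Let $s=\vol U$ and $h=\varphi(s)$. The function $\ell\mapsto\bigl(\frac{1+\ell}{d-1}-h(d+\ell)\bigr)_+$ is convex. Its value at $0$ is $\beta_d=(\frac1{d-1}-hd)_+$. For $d\ge3$ its value at $d-2$ is $(1-h(2d-2))_+=\beta_d+(d-2)\gamma_d$, where
\[
\gamma_d=\Bigl(\min\Bigl\{\frac1{d-1}-h,\ \frac{1-h(2d-2)}{d-2}\Bigr\}\Bigr)_+ .
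\]
So the function is at most $\beta_d+\ell\gamma_d$ on $[0,d-2]$. Since $\gamma_d$ is nonnegative and nonincreasing in $d$, the sum $\sum\ell_v\gamma_{d_v}$ is largest for the allotment that defines the units. Therefore
\[
R(U)-hs\le\sum_{d\ge2}n_d\beta_d+\sum_{d\ge3}(d-2)x_d\gamma_d=\int_0^M(\varphi-h)_+=\Phi(s)-hs.\qedhere
\]
\end{proof}

\section{Bounding the spectral gap from below}

In a network of coupled maps, each vertex is driven towards the average of its neighbors. The coupling operator is the normalized Laplacian, and the stability of the synchronized state is decided by its nonzero eigenvalues \cite{JJ,ABJ}. The smallest of these is
\begin{equation}\label{eq:ray}
\lambda_1(G)=\min_f\frac{\En(f)}{\sum_vd_v(f_v-\bar f)^2},\qquad\En(f)=\sum_{uv\in E}(f_u-f_v)^2,
\end{equation}
where $f$ is nonconstant and $\bar f=\sum d_vf_v/M$. We write $\lambda_{\min}(\dd)$ for the minimum of $\lambda_1$ over the connected realizations of $\dd$.

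Regard each edge as a unit resistor. Let $L^+$ be the pseudoinverse of the combinatorial Laplacian. For a vector $q$ with zero sum,
\begin{equation}\label{eq:dir}
\langle q,L^+q\rangle=\max_f\{2\langle q,f\rangle-\En(f)\}.
\end{equation}
For $q=\mathbf 1_t-\mathbf 1_s$ this is the effective resistance $\Res(s,t)$. For disjoint sets, $\Res(A,B)$ is the resistance after contracting each set to a vertex. We use the series and parallel laws, Rayleigh's monotonicity principle and Thomson's principle; see \cite[Chapter~2]{LP}.

The following inequality is the main tool. When the nonterminal degrees are all equal, sharp estimates of this kind appear in \cite{Zhu,AG1,HY,CS}. Bounds for arbitrary degrees that lose a constant factor go back at least to \cite{CFS}. We need the sharp contribution of each individual vertex.

\begin{theorem}\label{thm:res}
Let $H$ be a connected graph with vertices $s$ and $t$, possibly equal. Let $\hat d_v$ be the degree of $v$, increased by one if $v=s$ and by one if $v=t$. If $\hat d_v\ge2$ for all $v$, then
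\[
1+\Res_H(s,t)\le\sum_v\frac1{\hat d_v-1}.
\]
\end{theorem}

\begin{proof}
Put $w_v=1/(\hat d_v-1)$ and $W=\sum w_v$. We use induction on $|V(H)|+|E(H)|$.

\emph{Step 1: cut vertices.} Call a nonempty set $Y\subseteq V\setminus\{s,t\}$ \emph{pendant} if it has only one outside neighbor $c$. Its vertices have degree at most $|Y|$, so $\sum_Yw_v>1$. This settles the case $s=t$, since then either $H$ is a single vertex or $V\setminus\{s\}$ is pendant.

Let $s\ne t$. If there is a pendant set, delete a maximal one. By maximality we still have $\hat d_c\ge2$, so $w_c$ grows by less than $1$. Thus $W$ decreases and the resistance is unchanged, and induction applies.

Otherwise any cut vertex $c$ splits $H$ into two graphs in series, in which $c$ has degrees $x$ and $y$. Apply induction to both, with terminals $s,c$ and $c,t$. The claim follows from $\frac1x+\frac1y\le1+\frac1{x+y-1}$. A single edge gives equality. We may therefore assume that $H$ is $2$-connected, so that $s$ and $t$ have degrees $a,b\ge2$.

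\emph{Step 2: the edge $st$ and vertices of degree two.} Suppose that $st$ is an edge, and let $r=\Res_{H-st}(s,t)$. Then $r\ge\frac1{a-1}+\frac1{b-1}$ and $\Res_H(s,t)=r-\psi(r)$, where $\psi(r)=r^2/(1+r)$. Since $\psi$ is increasing and superadditive, $\psi(r)\ge\frac1{a(a-1)}+\frac1{b(b-1)}$. This is exactly the increase of $W$ on deleting $st$, so induction applies.

Suppose that $v\ne s,t$ has just two neighbors $u,u'$. If they are nonadjacent, replace the path $uvu'$ by an edge. This lowers $W$ by $1$. It lowers the resistance by at most $1$, because a unit current flow carries at most $1$ on each edge. If they are adjacent, then $\hat d_u,\hat d_{u'}\ge3$, since $a,b\ge2$ and there is no pendant set. Deleting $v$ then does not raise $W$ or lower the resistance. In both cases induction applies.

\emph{Step 3: reformulation.} Now $s$ and $t$ are nonadjacent. Let $I=V\setminus\{s,t\}$ and $k=|I|$, so that $3\le d_u\le k+1$ on $I$. Let $S,S'\subseteq I$ be the neighborhoods of $s,t$, and put
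\[
\rho=\Res_H(s,t)-\frac1a-\frac1b,\qquad X=\sum_{u\in I}w_u-1=\sum_{u\in I}\Bigl(w_u-\frac1k\Bigr)\ge0 .
\]
We must show that $\rho\le X$. For a function $f$ on $I$, let $f_S$ be its average on $S$, let $\sigma_S=\sum_{u\in S}(f_u-f_S)^2$, and let $\En_I$ be its energy on the edges inside $I$. Optimizing the values at $s$ and $t$ in (\ref{eq:dir}) gives
\begin{equation}\label{eq:rho}
\rho=\max_f\{2(f_{S'}-f_S)-\En_I-\sigma_S-\sigma_{S'}\}.
\end{equation}
Fix a maximizer $f$. By scaling, $f_{S'}-f_S=\En_I+\sigma_S+\sigma_{S'}=\rho$. If $S=S'$ then $\rho=0$, so assume that $S\ne S'$. In particular $k\ge3$.

Let $w'_u=1/((d_u-1)(d_u-2))$ be the increase of $w_u$ when $u$ loses an edge. Let $\eta_u\in\{0,1,2\}$ count the neighbors of $u$ in $\{s,t\}$. Call $u$ \emph{universal} if $d_u=k+1$. Such a vertex has $\eta_u=2$ and $w_u=1/k$. For every other $u\in I$ we have $(k+1-d_u)(d_u-2)\ge k-2$, that is,
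\begin{equation}\label{eq:w}
w'_u\le\frac k{k-2}\Bigl(w_u-\frac1k\Bigr).
\end{equation}

\emph{Step 4: deleting a vertex of $I$.} By induction, $\rho(H-v)\le X(H-v)$ for every $v\in I$. Since $w_u=(d_u-2)w'_u$,
\[
\sum_{v\in I}X(H-v)=kX+\sum_{u\in I}\bigl((d_u-\eta_u)w'_u-w_u\bigr)=kX+\sum_{u\in I}(2-\eta_u)w'_u .
\]
We bound $\rho(H-v)$ from below by using $\alpha f$ in (\ref{eq:rho}), where $\alpha$ is a real number. We have
\[
\sum_{v\in I}f_{S-v}=kf_S,\quad\sum_{v\in I}\En_{I-v}=(k-2)\En_I,\quad\sum_{v\in I}\sigma_{S-v}=\Bigl(k-\frac a{a-1}\Bigr)\sigma_S,
\]
and likewise for $S'$. It follows that
\begin{equation}\label{eq:V}
2k\alpha\rho-\alpha^2\Bigl((k-2)\rho+\frac{a-2}{a-1}\sigma_S+\frac{b-2}{b-1}\sigma_{S'}\Bigr)\le kX+\sum_{u\in I}(2-\eta_u)w'_u .
\end{equation}

Suppose that $S\cup S'=I$. By (\ref{eq:w}), the right side is at most $\frac{k(k-1)}{k-2}X$. Since $a,b\le k$, the bracket on the left is at most $\frac{k(k-2)}{k-1}\rho$. The choice $\alpha=\frac{k-1}{k-2}$ gives $\rho\le X$.

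We may thus assume that some $u_0\in I$ lies outside $S\cup S'$. Then $a,b\le k-1$ and $k\ge4$. Suppose for a contradiction that $\rho>X$, and from now on let $\alpha=k/(k-2)$. Then (\ref{eq:V}) gives
\begin{equation}\label{eq:V2}
2\alpha\rho<\sum_{u\in I}(2-\eta_u)w'_u+\alpha^2\frac{a-2}{a-1}\sigma_S+\alpha^2\frac{b-2}{b-1}\sigma_{S'} .
\end{equation}

\emph{Step 5: deleting a terminal.} Apply induction to $H-s$ with terminals $u\in S$ and $t$, and average over $u$:
\[
\frac1a\sum_{u\in S}\Res_{H-s}(u,t)\le X+\frac1b+\frac{a-1}a\sum_{u\in S}w'_u .
\]
Let $L$ be the combinatorial Laplacian of $H-s$, and put $q_v=\mathbf 1_v-\mathbf 1_S/a$. The left side equals
\[
\langle q_t,L^+q_t\rangle+\frac1a\sum_{u\in S}\langle q_u,L^+q_u\rangle .
\]
The eigenvalues of $L$ are at most $k+1$, so the second term is at least $\frac{a-1}{a(k+1)}$. For the first, use in (\ref{eq:dir}) the function equal to $\nu f$ on $I$ and to $\nu f_{S'}+1/b$ at $t$. This gives the lower bound $1/b+2\nu\rho-\nu^2(\rho-\sigma_S)$. As $X<\rho$, we obtain
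\[
\frac a{a-1}\nu^2\sigma_S<\frac a{a-1}(\nu-1)^2\rho+\sum_{u\in S}w'_u-\frac1{k+1}.
\]
Take $\nu=\max\{1,\alpha(a-1)/a\}$. Then $\frac a{a-1}\nu^2\ge\alpha^2\frac{a-2}{a-1}$. If $\nu>1$, then $k/2<a\le k-1$ and
\[
\frac a{a-1}(\nu-1)^2=\frac{2a-k}{a-1}\cdot\frac{2a-k}a\cdot\frac1{(k-2)^2}\le\frac1{(k-1)(k-2)}.
\]
In either case,
\[
\alpha^2\frac{a-2}{a-1}\sigma_S<\frac\rho{(k-1)(k-2)}+\sum_{u\in S}w'_u-\frac1{k+1}.
\]
Insert this and its analogue for $t$ into (\ref{eq:V2}). Let $i$ be the number of nonuniversal vertices in $I$. Using (\ref{eq:w}), we find
\[
\Bigl(\alpha-\frac1{(k-1)(k-2)}\Bigr)\rho+\frac1{k+1}<\sum_{u\in I}w'_u\le\alpha X+\frac{k-i}{k(k-1)}.
\]
The coefficient of $\rho$ is positive, so we may replace $\rho$ by $X$. This yields
\begin{equation}\label{eq:last}
\frac X{k-2}>\frac ik-\frac2{k+1}.
\end{equation}

\emph{Step 6: the contradiction.} Since $w_u\le1/2$, we have $X/(k-2)\le i/(2k)$, so (\ref{eq:last}) forces $i\le3$. Hence there is a universal vertex $z$, and $\En_I\ge\sum_{u\in I}(f_u-f_z)^2$. By (\ref{eq:rho}),
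\[
X<\rho\le\Bigl\|\frac{\mathbf 1_{S'}}b-\frac{\mathbf 1_S}a\Bigr\|^2=\frac{|S\triangle S'|}{ab}.
\]
Neither $u_0$ nor any vertex of $S\triangle S'$ is universal, so $1\le|S\triangle S'|\le i-1$. If $i=3$, then $X<1/2$, whereas (\ref{eq:last}) gives $X>(k-2)/k\ge1/2$. If $i=2$, then $\{a,b\}=\{k-2,k-1\}$ and
\[
X<\frac1{(k-1)(k-2)}\le\frac{2(k-2)}{k(k+1)},
\]
which again contradicts (\ref{eq:last}).
\end{proof}

\begin{description}
\item[Remark.] Equality holds for $K_{d+1}$ with the edge $st$ removed, where the resistance is $2/(d-1)$. It therefore holds for every chain of such graphs joined by bridges, even if $d$ varies along the chain.
\end{description}

Next we allow leaves, and sets of terminals.

\begin{lemma}\label{lem:sets}
Let $G$ be a connected realization of $\dd$, and let $A,B,U$ partition its vertices, with $A$ and $B$ nonempty. Then $\Res_G(A,B)\le1+\Phi(\vol U)$.
\end{lemma}

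\begin{proof}
Add vertices and edges so as to enlarge $A$ and $B$ to disjoint cliques on $m$ vertices each, with $m$ large. In the resulting graph $H$, any $s\in A$ and $t\in B$ satisfy $\Res_G(A,B)\le\Res_H(s,t)$.

Delete leaves from $H$ one at a time until none remain. They all lie in $U$, and the resistance does not change. We claim that $R(U)$, computed from the current degrees, never increases. This is clear if the neighbor of the deleted leaf is in a clique. If the neighbor is in $U$ and has degree $2$, the net effect is to remove an entry $2$. If it has degree $d\ge3$, use $\frac{1+\ell}{d-2}\le\frac{2+\ell}{d-1}$ for $\ell\le d-3$.

Theorem~\ref{thm:res} now gives $1+\Res_H(s,t)\le R(U)+2m/(m-2)$. Let $m\to\infty$ and apply Lemma~\ref{lem:knap}.
\end{proof}

To pass to the gap, we order the vertices by an eigenfunction, as is done in \cite{Zhu,AG1}. We then rearrange, as in the classical comparison theorem for vibrating strings \cite{BS}.

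\begin{theorem}\label{thm:lower}
Every connected realization $G$ of $\dd$ satisfies
\[
\frac1{\lambda_1(G)}\le T(\dd)+\frac{|E|}2 .
\]
\end{theorem}

\begin{proof}
Let $f$ be an eigenfunction for $\lambda=\lambda_1$. Order the vertices as $v_1,\dots,v_n$ so that the values $f_i=f(v_i)$ are nondecreasing. Put $y_i=\vol\{v_1,\dots,v_i\}$ and
\[
F_i=\sum_{\substack{v_av_b\in E\\a\le i<b}}(f_b-f_a)=-\lambda\sum_{a\le i}d_{v_a}f_a .
\]
Then $F_0=F_n=0$, and $F_i>0$ for $0<i<n$. For the latter indices let $r_i=(f_{i+1}-f_i)/F_i$. Let $g$ be the piecewise linear function on $[0,M]$ with $g(y_i)=F_i$. Its slopes are $-\lambda f_i$, so it is concave. Moreover $\int g'^2=\lambda^2\sum d_{v_i}f_i^2=\lambda\En(f)$ and $\En(f)=\sum r_iF_i^2$. Hence
\begin{equation}\label{eq:dual}
\frac1\lambda=\frac{\sum r_iF_i^2}{\int g'^2}.
\end{equation}

We claim that, for $1\le i\le j<n$,
\begin{equation}\label{eq:window}
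r:=r_i+\dots+r_j\le1+\Phi(y_j-y_i).
\end{equation}
Define $h$ by $h(v_1)=0$ and $h(v_{l+1})-h(v_l)=r_l$ for $i\le l\le j$, all other increments being zero. For an edge $v_av_b$ with $a<b$, the Cauchy--Schwarz inequality gives
\[
\bigl(h(v_b)-h(v_a)\bigr)^2\le(f_b-f_a)\sum_{\substack{a\le l<b\\i\le l\le j}}\frac{r_l}{F_l}.
\]
Summing over the edges gives $\En(h)\le r$. Now $h=0$ on $A=\{v_1,\dots,v_i\}$ and $h=r$ on $B=\{v_{j+1},\dots,v_n\}$. So $\Res(A,B)\ge2r-\En(h)\ge r$, and Lemma~\ref{lem:sets} proves (\ref{eq:window}).

Let $u$ be the nonincreasing rearrangement of $g$ on $[0,M]$, and let $s(z)$ be the length of the interval $\{g>z\}$. The indices $l$ with $F_l>z$ are consecutive, so (\ref{eq:window}) gives
\[
\sum_lr_lF_l^2=\int_0^{u(0)}2z\sum_{F_l>z}r_l\,dz\le\int_0^{u(0)}2z\bigl(1+\Phi(s(z))\bigr)dz=u(0)^2+\int_0^M\varphi u^2 .
\]
This is at most $(M+4T)\int u'^2$. The symmetric decreasing rearrangement of $g$ is $u(2|y|)$, so the P\'olya--Szeg\H{o} inequality \cite{PS} says that $4\int u'^2\le\int g'^2$. Thus (\ref{eq:dual}) gives $1/\lambda\le T+M/4$.
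\end{proof}

\section{Constructing networks with nearly minimal gap}

Our networks are chains. A \emph{block} is a connected graph with an entry vertex and an exit vertex, each of which lacks one edge of its prescribed degree (two edges, if they coincide). Its \emph{resistance} is $1+\Res(\text{entry},\text{exit})$. A \emph{cap} is a connected graph in which one vertex lacks one edge. All other vertices have their prescribed degrees, and volumes always refer to the prescribed degrees. A \emph{chain} consists of a cap, a succession of blocks and a second cap, joined by single edges that supply the missing degrees. We lay these pieces out on a line as adjacent closed intervals whose lengths are their volumes.

\begin{lemma}\label{lem:chain}
Let $G$ be a chain whose $i$th block has resistance at least $r_i$. Let $g\ge0$ be a nonzero Lipschitz function on its layout that vanishes at both ends, and let $g_i$ be the minimum of $g$ on the $i$th block. Then $1/\lambda_1(G)\ge\sum r_ig_i^2\big/\int g'^2$.
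\end{lemma}

\begin{proof}
We may take the $r_i$ to be the resistances. Define $f$ from left to right. It is constant on the caps and across the last joining edge. Over the $i$th block and the edge entering it, $f$ is the increasing potential of a current $g_i$. Then $\En(f)=\sum r_ig_i^2$.

Order the vertices of each piece by $f$, and give each vertex a subinterval whose length is its degree. By the maximum principle, $f$ becomes a nondecreasing step function. The jumps due to the $i$th block sum to $r_ig_i$ and lie in its interval. By (\ref{eq:ray}),
\[
\En(f)\le\int g\,df=-\int g'\,(f-\bar f)\le\Bigl(\int g'^2\Bigr)^{1/2}\Bigl(\frac{\En(f)}{\lambda_1}\Bigr)^{1/2}.\qedhere
\]
\end{proof}

The blocks below combine the caterpillars of \cite{BL} with the nearly complete graphs proposed by Guiduli and Mohar (see \cite{AG1}). Vertices of slightly different degrees are allowed to share a block.

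\begin{lemma}\label{lem:blocks}
Any subsequence of the units can be cut into consecutive segments of weight at most $6$, with at most one block formed from the units of each segment, so that the following holds. Each block has a \emph{rating} in $[1,2]$ that exceeds neither its resistance nor the weight of its segment. The total weight exceeds the total rating by $O(\ln(2\Delta/\delta))$.
\end{lemma}

\begin{proof}
A loaded unit is a segment, and is a block of rating $1$ with its center as entry and exit. The partly loaded unit is a segment without a block. The remaining units are single vertices of degree at least $3$, and we process them in order.

Let $D$ be the first remaining degree. If fewer than $4D$ vertices remain, they form a final segment without a block. Otherwise let $D'$ be the degree of the $4D$th remaining vertex.
\begin{itemize}
\item If $D'=D$, the next $D+1$ vertices form $K_{D+1}$ minus an edge. Its rating is $(D+1)/(D-1)$, which is both its resistance and its weight.
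\item If $D<D'\le2D$, the segment consists of the next $2D'-D+2$ vertices. If its volume is odd, set aside one vertex of odd degree. By Lemmas~\ref{lem:EG} and~\ref{lem:adm}(a), the others have a connected realization. Removing an edge of a cycle gives a block, which we rate $1$. The weight of the segment lies between $1$ and $1+5(D'-D)/(D-1)$.
\item If $D'>2D$, the next $4D$ vertices form a segment without a block.
\end{itemize}
Each of these segments has weight at most $4D/(D-1)\le6$. In each of the three cases the weight exceeds the rating, taken as $0$ if there is no block, by $O(\ln(D'/D))$. Every such step uses more than $D$ vertices, so $D'$ is at most the value of $D$ four steps later, if that step exists. Hence $\sum\ln(D'/D)\le4\ln(\Delta/\delta)$.
\end{proof}

\begin{lemma}\label{lem:caps}
Suppose that some units have been made into blocks, that the other units have been divided into two sets, and that some vertex of odd degree lies in no block. Then both sets can be given odd volume by adding a spare leaf to each, or by moving at most one vertex between them. The moved vertex is a leaf whenever the sets contain one. Each resulting set can be made into a cap, provided that its degree list with an extra entry $1$ is admissible.
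\end{lemma}

\begin{proof}
If there are spare leaves, all units have even volume, and we add one spare leaf to each set. Otherwise the two volumes have the same parity, because blocks have even volume. If both are even, move a vertex of odd degree, choosing a leaf if possible.

The sum of $d_v-2$ over a unit is nonnegative, so its sum over either resulting set is at least $-1$. Apply Lemma~\ref{lem:EG} to the list with the extra entry $1$, and delete the extra leaf.
\end{proof}

We can now show that Theorem~\ref{thm:lower} is sharp when some degree is odd and the parameter
\[
\varepsilon=\varepsilon(\dd)=\frac pN+\frac{\ln(2\Delta/\delta)}R
\]
is small.

\begin{theorem}\label{thm:sharp}
There is an absolute constant $C$ such that, if $\dd$ has an odd entry,
\[
(1-C\varepsilon)\,T(\dd)\le\frac1{\lambda_{\min}(\dd)}\le\Bigl(1+\frac{\pi^2}{4R}\Bigr)T(\dd).
\]
If all entries are even, the same holds with $\frac14-C\varepsilon$ in place of $1-C\varepsilon$.
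\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:lower} and (\ref{eq:TMR}). For the lower bound we may assume that $6p\le N$. Suppose first that some entry is odd.

\emph{The blocks.} Reserve the last $6p$ units, which have degrees $d_1,\dots,d_{6p}$. They have the smallest weights, so their total weight is at most $6pR/N$. Apply Lemma~\ref{lem:blocks} to the other units. Dissolve one block containing a vertex of odd degree, if there is one, and then dissolve a remaining block of largest volume, if there is one. The total rating of the surviving blocks is $R-\Lambda$, where $\Lambda=O(\varepsilon R)$.

Starting from the origin of the line, place these blocks in order, each at the outer end of the side that currently has smaller volume. At every stage the two sides differ by at most the largest volume of a block placed so far.

\emph{The caps.} Deal the reserved units alternately to the two ends. Their degrees are monotone and their numbers of leaves are unimodal, so the two shares differ in volume by $O(\Delta)$. Then give each unused unit in turn to the end of the side that currently has smaller volume. Each unit has volume at most $2\Delta$, and the unused units together have at least the volume of any surviving block. So the two sides finally differ by $O(\Delta)$. This remains true after the adjustment of Lemma~\ref{lem:caps}.

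To check admissibility, let $j\le\Delta<p$. The list $(d_1,d_3,\dots,d_{6p-1})$ arises from an admissible list by appending $2p$ entries, so it has $e_j\ge2p$. On passing to $(d_2,d_4,\dots,d_{6p})$, the maximum in (\ref{eq:stab}) does not increase, and the first sum falls by at most $j$. So this list has $e_j\ge2p-\Delta$. All further entries are at most $d_{6p}$ and can only raise $e_j$, while moving one vertex costs at most $\Delta$. Both lists are therefore admissible, and we obtain a chain $G$ realizing $\dd$. Each side of its layout has length at least $\kappa M/2$, where $1\ge\kappa=1-O(\Delta/M)=1-O(\varepsilon)$.

\emph{The gap.} We claim that, for every $s\ge0$, the blocks contained in $[-s/2,s/2]$ have total rating at least $\Phi(s)-\Lambda-12$. This is clear if all blocks are contained there. Otherwise let $B$ be the first block that is not. Let $y$ be the volume of all units up to the end of the segment of $B$, and let $\mu$ be the largest volume of a block up to and including $B$. Just after $B$ is placed, each side has volume at most $(y+\mu)/2$. Hence $s<y+\mu$.

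Some segment in $[0,y]$ has volume at least $\mu$ and weight at most $6$. Concavity therefore gives $\Phi(s)\le\Phi(y+\mu)\le\Phi(y)+6$. The blocks before $B$ have total rating at least $\Phi(y)-6-\Lambda$, and the claim follows.

Let $u$ be the nonnegative, nonincreasing maximizer in (\ref{eq:T}), extended by zero, and let $s(z)$ be the length of $\{u>z\}$. Take $g(y)=u(2|y|/\kappa)$, so that $\int g'^2=(4/\kappa)\int u'^2$. Let $r_i$ be the ratings. By the claim and the inequality $\Phi(\kappa s)\ge\kappa\Phi(s)$,
\[
\sum r_ig_i^2\ge\int_0^{u(0)}2z\bigl(\Phi(\kappa s(z))-\Lambda-12\bigr)dz\ge\kappa\int\varphi u^2-(\Lambda+12)u(0)^2 .
\]
Lemma~\ref{lem:chain} and (\ref{eq:TMR}) now give
\[
1/\lambda_1(G)\ge\kappa^2T-(\Lambda+12)M/4=(1-O(\varepsilon))T .
\]

\emph{Even sequences.} Here we join consecutive pieces by two disjoint edges. Vertices of degree $2$ are taken in pairs, with at most one left over. Each vertex of a pair has one edge to the left and one to the right, and the pair has rating $2$. Every other block comes from a connected graph of minimum degree at least $4$. From it we successively remove two edges lying on cycles, and use the ends of one on the left and the ends of the other on the right. Each of the two end sets has a connected realization by Lemma~\ref{lem:EG}, from which we remove one edge of a cycle.

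The proof of Lemma~\ref{lem:chain} applies with $r_i=1/2$, if $f$ is constant on each piece and rises by $g_i/2$ on entering the $i$th block. Since $1/2$ is at least a quarter of every rating, the argument above gives $1/\lambda_1\ge(\frac14-O(\varepsilon))T$.
\end{proof}

For degree distributions this yields the following.

\begin{theorem}\label{thm:dist}
Let $n\to\infty$ along degree sequences of connected graphs, each having an odd entry. Suppose that $n_d/n\to P(d)$ for every $d$, where $P$ is a probability distribution on the positive integers.

(a) If $M/n\to\sum dP(d)<\infty$, then $n^2\lambda_{\min}(\dd)\to1/T(P)$.

(b) If $M/n\to\infty$, $P(1)<1$ and $p=o(n)$, then $\lambda_{\min}(\dd)=(2+o(1))/(|E|R)$.
\end{theorem}

\begin{proof}
In (a) the mean of $P$ is at least $2$, so $P(1)<1$ in both parts. Hence $N/n$ and $R/n$ are bounded away from zero.

(a) Convergence of the means implies that any $o(n)$ vertices have volume $o(n)$. Thus $\Delta=o(n)$, and then $J=o(n)$. Lemma~\ref{lem:p}(a) gives $\varepsilon\to0$. Each $x_d/n$ converges to its counterpart for $P$. So the profiles, rescaled to $[0,1]$, converge almost everywhere to the rescaled profile of $P$. They are bounded by $1/2$, so they converge in $L^1$. Since $u^2\le\int_0^1u'^2$ whenever $u(1)=0$, it follows from (\ref{eq:T}) that $T(\dd)/n^2\to T(P)$. Now apply Theorem~\ref{thm:sharp}.

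(b) Again $\varepsilon\to0$. For fixed $D$, the units of degree at most $D$ have total volume at most $Dn=o(M)$, and the others have total weight at most $n/D$. Taking $u(s)=1-s/M$ in (\ref{eq:T}), and letting first $n$ and then $D$ tend to infinity, gives $T\ge(1-o(1))MR/4$. The result follows from (\ref{eq:TMR}) and Theorem~\ref{thm:sharp}.
\end{proof}

\begin{description}
\item[Remark.] By Lemma~\ref{lem:p}(b), part (b) applies to power laws with exponent in $(1,2]$, provided that $\Delta=o(n)$ and each degree up to $\Delta$ occurs at least twice.

\item[Remark.] Fix $k\ge2$, and consider the small-world sequence with $2c$ entries $k+1$ and all other entries $k$, where $1\le c=o(n)$. Part (a) gives $\lambda_{\min}\sim(k-1)\pi^2/(kn^2)$, compared with the bound $2(c+2)/(|E|-k-c)$ of \cite{ABJ}. For even $k\ge4$ this is smaller than the value $2(k-2)\pi^2/(kn^2)$ for $c=0$ \cite{Zhu,AG2}, so the parity hypothesis cannot be dropped. The cycle shows that the factor $\frac14$ in Theorem~\ref{thm:sharp} cannot be improved.
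\end{description}

For the full sequences of \cite{ABJ}, the parameter $\varepsilon$ need not be small. We can still find the order of the smallest gap for all of them.

\begin{theorem}\label{thm:full}
Suppose that $\Delta\le n/4$ and that each of $1,\dots,\Delta$ occurs at least twice in $\dd$. Then $R\ge\max\{n/\Delta,\ln n\}$ and, with an absolute constant $C$,
\[
\frac2{|E|(R+1)}\le\lambda_{\min}(\dd)\le\frac C{|E|R}.
\]
\end{theorem}

\begin{proof}
We have $R\ge(n-2)/(\Delta-1)\ge n/\Delta$ and $R\ge\sum_{d=2}^\Delta2/(d-1)\ge2\ln\Delta$. One of these bounds is at least $\ln n$. The lower bound on $\lambda_{\min}$ follows from Theorem~\ref{thm:lower} and (\ref{eq:TMR}). For the upper bound we may assume that $n$ is large.

Mark two units of each degree $2,\dots,\Delta$. Let $k\le\Delta$ be the largest integer such that all units of degree at most $k$ are loaded. Then $(k-1)(k-2)\le n_1$, so $k=O(\sqrt n)$. Units of degree greater than $k+1$ have no leaves. Hence every unit has at most $k$ vertices, and the marked units have total weight at most $2k+2\ln n$. We first find $\Omega(R)$ disjoint blocks. Let $C_0$ be a large absolute constant.

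\emph{Case 1: $R\ge C_0(k+\ln n)$.} Deal the unmarked units cyclically, in order, into $50$ classes. The weights are nonincreasing and at most $1$, so each class has weight at least $R/100$. Some class has at most $n/25$ vertices and volume at most $M/25$. Apply Lemma~\ref{lem:blocks} to it. The total rating is at least $R/100-O(\ln n)$, so there are $\Omega(R)$ blocks.

\emph{Case 2: $R<C_0(k+\ln n)$.} Now $\Delta\ge n/R=\Omega(\sqrt n)$, so $K=\min\{\Delta,\sqrt n/10\}$ is $\Omega(\sqrt n)$. We use only marked units of degree at most $K$. Their total volume is at most $2K^2\le n/50$. If $k\ge\ln n$, those of degree at most $\min(k,K)$ are loaded and give $\Omega(k)=\Omega(R)$ blocks.

If $k<\ln n$, let $D$ run over the powers of $7$ with $k+1<D\le K/6$. The marked vertices with degrees in $[D,6D]$ form a gap-free list of $10D+2$ entries with even sum. By Lemmas~\ref{lem:EG} and~\ref{lem:adm}(b) it has a connected realization, and removing an edge of a cycle gives a block. This yields $\Omega(\ln n)=\Omega(R)$ blocks.

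In either case, dissolve one block containing a leaf, if there is one. Take the units that are marked or lie in no block, and deal them alternately, in order, into two sets. The two sets differ by $O(k)$ in size and by $O(\Delta)$ in volume, and $M\ge\Delta^2$. So each has at least $0.47n$ vertices and volume at least $0.47M$. Each contains all the degrees $2,\dots,\Delta$. With an extra entry $1$, its list is therefore gap-free, and Lemma~\ref{lem:adm}(b) gives $e_j\ge0.09n$ for $j\le\Delta$.

Now remove from the two sets the marked units that lie in blocks, and make the adjustment of Lemma~\ref{lem:caps}, which here involves only leaves. This lowers $e_j$ by at most $n/50+1$. We obtain a chain with $\Omega(R)$ blocks between two caps of volume at least $M/3$. Apply Lemma~\ref{lem:chain} with $g=1$ on the blocks and $g$ linear on the caps. Then $\int g'^2\le6/M$, so $1/\lambda_1=\Omega(MR)$.
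\end{proof}

The constant in Theorem~\ref{thm:dist}(a) is found by matching trigonometric functions across the steps of the profile, as in the following case.

\begin{description}
\item[Example.] Let $P(1)=a$ and $P(3)=1-a$, where $0<a<\frac12$. The profile equals $\frac14$ on a length $4a$ and then $\frac16$ on a length $3(1-2a)$. Hence $n^2\lambda_{\min}$ converges to the least positive root $\lambda$ of
\[
\tan\bigl(a\sqrt\lambda\bigr)\,\tan\bigl((1-2a)\sqrt{3\lambda/8}\bigr)=\sqrt{2/3}.
\]
The network that we construct has a comb in the middle and a chain of copies of $K_4$ minus an edge on either side. As $a\to0$ the root tends to $2\pi^2/3$, the known constant for cubic graphs. As $a\to\frac12$ it tends to $\pi^2$, the constant for the comb.
\end{description}

\section{Discussion and conclusion}

The degrees of a network do not determine its spectral gap, but they do impose a lower limit on it, and Theorem~\ref{thm:lower} gives such a limit for every degree sequence. When some degree is odd and $\varepsilon\to0$, the limit is asymptotically attained. The networks attaining it attach the leaves to the vertices of lowest degree, place these in the middle of a chain, and let the degrees grow towards the ends. This agrees with the shapes found numerically in \cite{DHM} for a related measure of synchronizability. It also shows where the gain over \cite{ABJ} comes from. A single bottleneck gives a gap of order $1/|E|$, whereas the degrees allow a number of order $R$ of bottlenecks in series.

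Three questions are not settled here. For sequences with only even entries, Theorem~\ref{thm:sharp} determines the smallest gap only within a factor $4+o(1)$ as $\varepsilon\to0$. For full sequences where $\varepsilon$ does not tend to zero, such as those with $\Delta$ proportional to $n$, Theorem~\ref{thm:full} gives the order but not the constant. Finally, we do not identify the exact minimizers. It would be interesting to know whether, as for regular graphs of fixed odd degree \cite{Zhu,AG1}, they must essentially be chains of the kind constructed here.

\end{document}
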